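# Approximate $f$-divergences by comparison with parabolas

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting the variational formula for an $f$-divergence to a class of test functions gives an objective that can be estimated from samples. Fan, Zhang, Taghvaei and Chen (2022) compute Wasserstein gradient flows with this objective. They justify it by three properties: positivity, moment matching, and two-sided embedding inequalities with respect to an integral probability metric. We give a simpler proof of these properties, which differentiates neither the objective nor the convex conjugate. The embedding inequalities follow, with the same constants, by placing the conjugate between two parabolas and completing a square. We also state the regularity assumptions that the original proof uses implicitly, and show that the result is false without them.

## 1 Introduction

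The variational formula for $f$-divergences (Nguyen et al., 2010) expresses a divergence between two distributions as a supremum of expectations. It underlies a large family of generative models (Nowozin et al., 2016). Fan et al. (2022) combine it with the scheme of Jordan et al. (1998) to compute Wasserstein gradient flows from samples. In such applications the supremum runs over a restricted class $\mathcal H$, so one needs to know what the restricted objective measures.

The main theoretical result of Fan et al. (2022), their Proposition 4.1, answers this question. Its proof studies the objective along lines in $\mathcal H$. It transfers strong convexity and smoothness from $f$ to $f^*$ by a duality theorem and differentiates twice under the integral sign. It then applies the inequalities that relate the optimality gap of a smooth, strongly concave function to its gradient.

All of these steps can be removed. The objective is monotone in $f$, and it can be computed exactly when $f$ is a parabola. It is therefore enough to compare $f$ with two parabolas.

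This note makes three contributions.

i) We prove all three properties from a single formula for the objective. The proof uses only the definition of the conjugate, convexity on the real line, and basic integration.

ii) We weaken the hypotheses. The embedding inequalities need only quadratic bounds on $f$ around its tangent at $1$, and moment matching needs no differentiability.

iii) We show that the statement printed in Fan et al. (2022) needs two qualifications, both of which its original proof uses. Moment matching requires nondegeneracy and integrability, and the upper embedding inequality requires $f$ to be smooth on the whole line.

**Related works:** From Fan et al. (2022) we keep the base point $f'(1)$, the rescaling of test functions, and in substance the arguments for positivity and for the easy direction of moment matching. We know of no other proof of their full statement.

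Liu et al. (2017, Section 4) write the objective as a moment difference minus a nonnegative residual. They deduce moment matching for bounded continuous test functions from a gradient condition. Zhang et al. (2018, Appendix B) and Birrell et al. (2022a) give related results. Agrawal and Horel (2021) characterize when an $f$-divergence controls a moment difference, and our conditions (A) and (B) are of the kind found in these works.

Comparing divergences through pointwise inequalities between their generators is the functional domination method of Sason and Verdú (2016). Melbourne (2020) applies it to strongly convex generators. Our calculation for a parabola is the one behind the Hammersley–Chapman–Robbins formula for the $\chi^2$-divergence (see Birrell et al., 2022b). The metric it produces is a version of the Fisher metric of Mroueh and Sercu (2017). Our contribution is to combine these ingredients into a short proof for restricted classes. The proof invokes no result from these papers.

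## 2 Background

### 2.1 Approximate $f$-divergence

Let $f:\mathbb R\to(-\infty,+\infty]$ be convex and finite near $1$, with $f(1)=0$. A function given only on $[0,\infty)$ may be extended by $+\infty$. Fix a subgradient $b$ of $f$ at $1$, so that $b=f'(1)$ when the derivative exists. The convex conjugate is
$$f^*(y)=\sup_{x\in\mathbb R}\{xy-f(x)\}.$$

Let $P,Q$ be probability distributions, and let $\mathcal H$ be a nonempty class of real functions integrable under both. The approximate $f$-divergence is
$$D_f^{\mathcal H}(P\|Q)=\sup_{h\in\mathcal H}\left\{\int h\,dP-\int f^*(h)\,dQ\right\}.$$
The second integral is well defined in $(-\infty,+\infty]$ because $f^*(y)\ge y$. We do not assume $P\ll Q$.

We call $\mathcal H$ *affinely closed* if $c+\lambda h\in\mathcal H$ whenever $h\in\mathcal H$ and $c,\lambda\in\mathbb R$. Neural networks with an affine output layer form such a class.

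### 2.2 Integral probability metric

Write
$$\Delta(h)=\int h\,dP-\int h\,dQ,\qquad \|h\|_{2,Q}^2=\int h^2\,dQ,\qquad d_{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}\frac{\Delta(h)}{\|h\|_{2,Q}}.$$
We use the conventions $0/0=0$, $c/\infty=0$, and $c/0=\pm\infty$ according to the sign of $c\neq0$.

## 3 Theoretical results

### 3.1 Properties of the approximate $f$-divergence

One direction of moment matching involves the following conditions.

**(A)** $f$ is not affine on any neighborhood of $1$.

**(B)** For each $h\in\mathcal H$ there are $c\in\mathbb R$ and $\lambda>0$ with $\int f^*(c+\lambda h)\,dQ<\infty$.

**Proposition 3.1** (Fan et al., 2022, Proposition 4.1).

1. *(positivity) If every constant function belongs to $\mathcal H$, then $D_f^{\mathcal H}(P\|Q)\ge0$.*

2. *(moment matching) Let $\mathcal H$ be affinely closed. If $\int h\,dP=\int h\,dQ$ for all $h\in\mathcal H$, then $D_f^{\mathcal H}(P\|Q)=0$. The converse holds under (A) and (B).*

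3. *(embedding inequalities) Let $\mathcal H$ be affinely closed, and let $0<\alpha\le L$. Suppose that $f$ is $\alpha$-strongly convex and $L$-smooth on $\mathbb R$, or merely that*
$$\frac\alpha2t^2\le f(1+t)-bt\le\frac L2t^2\qquad\text{for all }t\in\mathbb R.\tag{1}$$
*Then*
$$\frac\alpha2\,d_{\mathcal H}(P,Q)^2\le D_f^{\mathcal H}(P\|Q)\le\frac L2\,d_{\mathcal H}(P,Q)^2.$$
*Each of these inequalities uses only the corresponding half of (1).*

The proof appears in Section A.1. Strong convexity and smoothness give (1) by integrating $\alpha\le (f'(1+t)-b)/t\le L$. The constants are sharp, since both inequalities are equalities for $f(x)=\frac a2(x-1)^2$ with $\alpha=L=a$. If $f$ satisfies (1) and $\mathcal H\subset L^2(Q)$, part (2) is an immediate consequence of part (3). The separate argument for part (2) serves other generators, such as $x\log x$.

**Remark 3.2.** Proposition 3.1 covers every case reached by the original proof.

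- For part (2), that proof differentiates $\lambda\mapsto\int f^*(f'(1)+\lambda h)\,dQ$ at $0$, which presupposes (B). It also uses $(f^*)'(f'(1))=1$, which implies (A).
- For part (3), it uses $1/L\le(f^*)''\le1/\alpha$ on all of $\mathbb R$, which implies (1).

A strongly convex and smooth $f$ on $[0,\infty)$ extends quadratically to $\mathbb R$ with the same constants, and part (3) applies to that extension. The lower inequality also holds for the extension by $+\infty$.

### 3.2 Necessity of the assumptions

Fan et al. (2022) do not list (A) and (B), and they introduce $f$ on $[0,\infty)$. The next proposition shows that our qualifications cannot be omitted. It is not used in the proof of Proposition 3.1.

**Proposition 3.3.** *In parts (1) and (2), let $\mathcal H\subset L^1(Q)$ be affinely closed, and let $h\in\mathcal H$ be a function that is not $Q$-almost surely constant.*

1. *If (A) fails, there is $P\ll Q$ with $D_f^{\mathcal H}(P\|Q)=0$ and $\Delta(h)>0$.*

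2. *The same holds if $\mathcal H=\{c+\lambda h:c,\lambda\in\mathbb R\}$ and (B) fails for $h$.*

3. *Let $f(x)=\frac12(x-1)^2$ for $x\ge0$ and $f(x)=+\infty$ for $x<0$. There are an affinely closed class $\mathcal H$ and distributions $P\ll Q$ with $D_f^{\mathcal H}(P\|Q)>\frac12d_{\mathcal H}(P,Q)^2$.*

Thus, for a class generated by one nonconstant function, (A) and (B) are necessary and sufficient for moment matching to hold for every $P$. Part (2) applies even to the Kullback–Leibler divergence, where $f^*(y)=e^{y-1}$. An example is $h(z)=z$ with $Q$ having density proportional to $(1+z^2)^{-2}$.

## 4 Conclusion

Once the tangent of $f$ at $1$ is subtracted, the approximate $f$-divergence becomes a supremum of moment differences with a nonnegative penalty. Positivity holds because the penalty vanishes at $0$. Moment matching holds because it vanishes to first order on at least one side of $0$. The embedding inequalities hold because it lies between two parabolas. One limitation, shared with the original result, is that the last comparison is global and so excludes the Kullback–Leibler divergence.

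## Appendix

Section A.1 contains the complete proof of the main result. Section A.2 constructs the counterexamples.

## A Proofs

### A.1 Proof of Proposition 3.1

Put
$$g(t)=f(1+t)-bt,\qquad \varphi(y)=\sup_{t\in\mathbb R}\{ty-g(t)\}.$$
Since $g\ge0=g(0)$, the convex function $\varphi$ satisfies $\varphi\ge0=\varphi(0)$. Substituting $x=1+t$ in the definition of $f^*$ gives $f^*(b+y)=b+y+\varphi(y)$. When $\mathcal H$ is affinely closed we have $b+\mathcal H=\mathcal H$, and therefore
$$D_f^{\mathcal H}(P\|Q)=\sup_{h\in\mathcal H}\left\{\Delta(h)-\int\varphi(h)\,dQ\right\}.\tag{2}$$

**1. Positivity.** The constant test function $b$ has value $b-f^*(b)=0$.

**2. Moment matching.** If $\Delta=0$ on $\mathcal H$, then (2) equals $0$, because $\varphi\ge0=\varphi(0)$.

Conversely, suppose that (2) equals $0$. Since $\mathcal H=-\mathcal H$, it suffices to show $\Delta(h)\le0$ for each $h\in\mathcal H$. By (B), after a shift and a positive rescaling of $h$, we may assume $\int\varphi(h)\,dQ<\infty$.

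By (A) and convexity, there is a sign $\sigma=\pm1$ such that $g(\sigma t)>0$ for all $t>0$. Let $\varepsilon>0$ and $0<y\le g(\sigma\varepsilon)/\varepsilon$. The quantity $ty-g(\sigma t)$ is at most $\varepsilon y$ for $t\le\varepsilon$, and by convexity it is at most $0$ for $t>\varepsilon$. Hence $\varphi(\sigma y)\le\varepsilon y$, so $\varphi(\sigma y)=o(y)$ as $y\downarrow0$.

Now test (2) with $u=\lambda(h+\sigma M)$, where $M>0$ and $0<\lambda\le\frac12$. Where $|h|\le M$, the value of $u$ lies between $0$ and $2\sigma\lambda M$. Elsewhere it lies between $0$ and $2\lambda h$. Since $\varphi(sy)\le s\varphi(y)$ for $0<s\le1$,
$$\Delta(h)=\frac{\Delta(u)}{\lambda}\le\frac1\lambda\int\varphi(u)\,dQ\le\frac{\varphi(2\sigma\lambda M)}{\lambda}+2\int_{|h|>M}\varphi(h)\,dQ.$$
Letting $\lambda\downarrow0$ and then $M\to\infty$ gives $\Delta(h)\le0$.

**3. Embedding inequalities.** For $a>0$, completing the square gives
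$$\sup_{t\in\mathbb R}\left\{ty-\frac{at^2}2\right\}=\frac{y^2}{2a},\qquad \sup_{\lambda\in\mathbb R}\left\{\Delta(\lambda h)-\frac{\|\lambda h\|_{2,Q}^2}{2a}\right\}=\frac a2\,\frac{\Delta(h)^2}{\|h\|_{2,Q}^2}.$$
With the conventions of Section 2.2, the second identity also holds when $\|h\|_{2,Q}$ is $0$ or $\infty$. The first identity turns (1) into
$$\frac{y^2}{2L}\le\varphi(y)\le\frac{y^2}{2\alpha}.$$
Since $\mathcal H$ is closed under multiplication by real scalars, the second shows that the right side of (2) equals $\frac a2d_{\mathcal H}(P,Q)^2$ when $\varphi(y)$ is replaced by $y^2/(2a)$. The right side of (2) decreases as $\varphi$ increases, so $a=\alpha$ gives the lower bound and $a=L$ gives the upper bound. $\qquad\blacksquare$

### A.2 Proof of Proposition 3.3

Let $E=\{h>\int h\,dQ\}$ and $s=\mathbf 1_E-Q(E)$. For $0<r\le1$, the measure $dP=(1+rs)\,dQ$ is a probability distribution with bounded density, so $\mathcal H\subset L^1(P)$. Since $h$ is not almost surely constant,
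$$\Delta(h)=r\int_E\Big(h-\int h\,dQ\Big)\,dQ>0.$$
By positivity, in the first two parts it remains to show $D_f^{\mathcal H}(P\|Q)\le0$.

**1.** Choose $r$ so that $g=0$ on $[-r,r]$. Then $\varphi(y)\ge r|y|$. Since $|s|\le1$, every $u\in\mathcal H$ satisfies
$$\Delta(u)=r\int su\,dQ\le\int\varphi(u)\,dQ.$$
The claim follows from (2).

**2.** Take $r=1$. For $\lambda>0$, the test function $c+\lambda h$ has value $-\infty$. For $\lambda\le0$, the inequality $f^*(y)\ge y$ bounds its value by $\lambda\Delta(h)\le0$.

**3.** Let $\mathcal H$ be the affine functions on $\mathbb R$, let $Q$ be uniform on $\{-1,0,1\}$, and let $P=\delta_1$. Then
$$d_{\mathcal H}(P,Q)^2=\sup_{c,\lambda}\frac{\lambda^2}{c^2+\frac23\lambda^2}=\frac32.$$
Here $f^*(y)=y+\frac12y^2$ for $y\ge-1$, and $f^*(y)=-\frac12$ for $y\le-1$. The test function $z\mapsto3z-1$ gives
$$D_f^{\mathcal H}(P\|Q)\ge2-\frac13\Big(4-\frac12-\frac12\Big)=1>\frac34=\frac12d_{\mathcal H}(P,Q)^2.\qquad\blacksquare$$
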